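# The price of scoring in query-dependent ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical theory for ranking often concerns pairwise ranking functions, whereas ranking systems sort documents by a score. When the optimal pairwise rule is intransitive, no score reproduces it. This paper bounds the resulting loss without any transitivity assumption. With $K$ relevance grades and $m$ pooled queries, the optimal Kendall correlation $\tau^*$ is at most $3.6\sqrt{mK}$ times the best correlation $\tau^{\mathrm s}$ of a score. The order $\sqrt{mK}$ is attained for all $m\ge1$ and $K\ge16$. For arbitrary real labels, if the pooled queries share a document distribution, scoring multiplies the Bayes mis-ranking error by at most $3/2$, and $\tau^{\mathrm s}\ge(\tau^*)^2$, with equality at arbitrarily small values of $\tau^*$. For a single query with independent documents, the sharp exponent is $4/3$ under bounded mean square contingency, and lies between $7/4$ and $2$ without that condition.

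**MSC 2020 subject classifications:** Primary 62F07; secondary 62H20, 62G20, 05C20.

**Keywords and phrases:** Grothendieck's inequality, intransitivity, Kendall's tau, ranking, scoring function.

## 1. Introduction

A ranking method can compare documents in two ways. A *ranking function* $f(d,d')$ decides each pair separately. A *scoring function* $s(d)$ assigns one number to each document. Ranking functions are convenient for theory, because their Bayes rule is explicit [8]. Scoring functions are what a search engine needs, because they produce a list.

The query-dependent method of Dai and Wang [12] illustrates the difference. Its convergence rate is proved for a ranking function. For large applications its authors recommend a scoring function, which performed comparably in their simulations, and they leave its theory open. The obstacle is present even with unlimited data: independent random variables can beat one another in a cycle [18], so the Bayes rule need not come from any score.

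Earlier work falls into two groups. The statistical literature identifies cases in which scoring loses nothing. These include binary labels [8], three grades [19], and monotone likelihood ratios [7, 9]. The algorithmic literature converts a given pairwise rule into an ordering. The best conversion is NP-hard to find [10], while randomized QuickSort at most doubles the expected error [2]. In rank aggregation, combining pivoting with an input ranking gives approximation factors $11/7$ [1] and, deterministically, $8/5$ [20]. Bounds on the error ratio become uninformative for noisy labels, since twice the Bayes error may exceed the error of guessing. To my knowledge, the worst-case loss of correlation caused by scoring has not been determined.

This paper makes two contributions. The first is a set of inequalities between the best ranking function and the best scoring function. With $K$ grades and $m$ pooled queries, scoring retains a fraction of order $(mK)^{-1/2}$ of the optimal correlation. If the pooled queries share a document distribution, it also retains the square of that correlation and raises the error by at most one half, whatever the labels. The same argument lowers the conversion factor of [2] from $2$ to $3/2$, although without their computational efficiency.

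The second contribution is a set of extremal distributions. They show that the order $\sqrt{mK}$ and the square law are sharp. They also show that a power loss occurs in the single-query model of [12], where labels are independent. The exponent there is exactly $4/3$ under a moment condition. Without it, a construction from the subspaces of a binary vector space forces an exponent of at least $7/4$.

Several tools come from elsewhere. The sampling score below is the ranking analogue of the Cover–Hart argument [11]. The triangle accounting for QuickSort is from [1], and the connection between orderings and the cut norm is from [6]. Dyadic bounds for orderings appear in the study of random tournaments [15]. For labels sharing a latent variable, the order of the square law is implicit in [4, 15, 17].

Section 2 defines the ranking metrics, and Section 3 constructs the scores. Section 4 states the main results, and Section 5 describes the extremal examples. Section 6 summarizes what remains open. Proofs are in the Appendix.

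## 2. Ranking metrics

Fix a target query. A document has features $D\in\mathbb R^b$ and relevance $Y\in\mathbb R$. Let $U$ be a random variable that the ranker does not observe, and suppose that $(D,Y)$ and $(D',Y')$ are independent and identically distributed given $U$.

When $U$ is constant, this is the model of [12] conditional on the query. A nonconstant $U$ may represent an intent that the query features fail to capture. It may also index the neighbors of the target query, drawn with their smoothing weights. The criteria below are then the pooled criteria of a local ranking method.

With $\operatorname{sign}(0)=0$, define Kendall's correlation and the mis-ranking error by

$$\tau(f)=\mathbb E\big[\operatorname{sign}(Y-Y')\operatorname{sign}f(D,D')\big],\qquad \mathrm{MRE}(f)=\frac{1-\tau(f)}2 .$$

Guessing has correlation zero, and a tie counts as half an error. In the absence of ties, MRE is the error used in [12]. For a score $s$, write $\tau(s)$ for the correlation of $f(d,d')=s(d)-s(d')$. Set

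$$\tau^*=\sup_f\tau(f),\qquad \tau^{\mathrm s}=\sup_s\tau(s),$$

where the suprema are over all measurable functions. Let $\mathrm{MRE}^*$ and $\mathrm{MRE}^{\mathrm s}$ be the corresponding errors. The *margin* is the antisymmetric function

$$A(d,d')=\mathbb E\big[\operatorname{sign}(Y-Y')\mid D=d,\ D'=d'\big].$$

**Lemma 1.** *We have $\tau^*=\mathbb E|A(D,D')|$. Replacing $D$ by its cell in a finite partition does not increase $\tau^{\mathrm s}$. Along increasing finite partitions that generate the Borel sets, the optimal pairwise correlation converges to $\tau^*$.*

The usual ways of obtaining a score may retain none of $\tau^*$. Take three equally likely documents whose labels are uniform on $\{2,4,9\}$, $\{1,6,8\}$ and $\{3,5,7\}$. Their margins equal $1/9$ around a cycle, so $\tau^*=2/27$ and $\mathbb EA(d,D')=0$ for every $d$. For any convex loss $L$ and any score $s$, Jensen's inequality gives

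$$\mathbb EL\big(\operatorname{sign}(Y-Y')(s(D)-s(D'))\big)\ge L(0).$$

Thus the zero score minimizes the population version of [12, (3.7)]. The least squares conversion [12, (3.6)] of the Bayes rule $\operatorname{sign}A$ is also constant. Related failures of convex losses are studied in [14].

## 3. Scoring functions

### 3.1. Three constructions

Suppose that $D$ takes finitely many values $i$, with probabilities $\mu_i>0$. Put $a_{ij}=P(D=i,D'=j)A(i,j)$, so that

$$\tau^*=\sum_{i,j}|a_{ij}|,\qquad \tau(s)=\sum_{i,j}a_{ij}\operatorname{sign}(s_i-s_j).$$

*The cyclic score.* Given sign vectors $\varepsilon,\varepsilon'$, let $c_i=0,1,2,3$ according as $(\varepsilon_i,\varepsilon'_i)=(1,1),(1,-1),(-1,-1),(-1,1)$. Take the best of the four scores $s_i=(c_i+h)\bmod4$, where $h=0,1,2,3$.

**Lemma 2.** *The cyclic score has correlation at least $\frac12\sum_{i,j}a_{ij}\varepsilon_i\varepsilon'_j$. Consequently,*

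$$B:=\max_{\varepsilon,\varepsilon'}\sum_{i,j}a_{ij}\varepsilon_i\varepsilon'_j\le2\tau^{\mathrm s}.$$

*The sampling score.* Suppose that $D$ is independent of $U$. Draw $U$, and then draw one label for each document, independently given $U$. Sort by these labels, breaking ties uniformly at random.

*The pivot score.* Let $T$ be a tournament on the documents, normally the one given by $\operatorname{sign}A$ with zero margins oriented arbitrarily. Choose a pivot with probability proportional to $\mu_i$. Place the documents that beat it in $T$ above it and the others below it. Recurse on both groups.

The next lemma shows that the last two scores have complementary errors. For a pair $e=\{i,j\}$, write $\mu_e=\mu_i\mu_j$. Let $\Delta_\mu$ be the total weight of the pairs on which two orderings disagree.

**Lemma 3.** *Let $T$ be any tournament and $\pi$ any random ordering. Let $w_e$ be the probability that $\pi$ reverses the arc $e$ of $T$, and put*

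$$W_1=\sum_e\mu_ew_e,\qquad W_2=\sum_e\mu_ew_e^2.$$

*If $\sigma$ is the pivot ordering and $\pi'$ is a copy of $\pi$, both independent of $\pi$, then*

$$\mathbb E\Delta_\mu(\sigma,\pi)\le W_1+2W_2,\qquad \mathbb E\Delta_\mu(\pi',\pi)=2W_1-2W_2 .$$

### 3.2. Computation

The sampling and pivot scores take polynomial time. For the cyclic score, the randomized polynomial-time algorithm of Alon and Naor [5] finds sign vectors with $\mathbb E\sum a_{ij}\varepsilon_i\varepsilon'_j\ge0.56B$.

These constructions give a query-dependent estimator. Suppose there are $n$ independent training queries with features in $[0,1]^p$, document features in $[0,1]^b$, and labels in $\{1,\dots,K\}$. Divide both feature spaces into cubes of side $h=1/\lceil n^{1/(p+b+2)}\rceil$.

For a target query $q_0$, take the first document of each training query in the cube containing $q_0$. Let $\hat P$ be the empirical law of their document cubes and labels, chosen arbitrarily if there are none. Compute the three scores under $\hat P$, with $U$ constant. Let $\hat s_{q_0}$ be the one with the largest correlation under $\hat P$, extended arbitrarily to empty cubes.

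## 4. Ranking theory

The first two theorems use one assumption each.

**Assumption A.** The variable $U$ takes at most $m$ values, and $Y$ takes at most $K$ values.

**Assumption B.** The document features $D$ are independent of $U$.

Assumption A places no restriction on the documents. Assumption B places none on the labels, and it holds automatically in the single-query model.

**Theorem 1.** *Under Assumption A,*

$$\tau^*\le3.6\sqrt{mK}\;\tau^{\mathrm s}.$$

*Conversely, for every $m\ge1$ and $K\ge16$, there is a model satisfying Assumptions A and B with $\tau^*>0$ and*

$$\tau^*\ge\frac{\sqrt{mK}}{60}\;\tau^{\mathrm s}.$$

Theorem 1 determines the worst-case price of scoring up to an absolute constant. With a fixed grading scale and a fixed number of pooled queries, a score keeps a fixed fraction of the signal, however weak that signal is. The fraction does not depend on the number or dimension of the documents. It deteriorates as grades are refined or more queries are pooled.

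**Theorem 2.** *Under Assumption B,*

$$\mathrm{MRE}^{\mathrm s}\le\tfrac32\,\mathrm{MRE}^*\qquad\text{and}\qquad\tau^{\mathrm s}\ge(\tau^*)^2 .$$

*There are models satisfying Assumption B, with nonconstant $U$ and arbitrarily small $\tau^*>0$, for which $\tau^{\mathrm s}=(\tau^*)^2$. There is also a model satisfying Assumption B with $\mathrm{MRE}^*=1/3$ and $\mathrm{MRE}^{\mathrm s}=4/9$.*

The factor $3/2$ also applies to the conversion of an arbitrary ranking function, without knowledge of the labels. Let $\Delta$ count disagreeing pairs.

**Corollary 1.** *For every tournament $T$ on a finite list, there is a random ordering $\sigma$, whose law depends only on $T$, such that*

$$\mathbb E\Delta(\sigma,\pi)\le\tfrac32\,\Delta(T,\pi)\quad\text{for every ordering }\pi.$$

*No factor below $4/3$ is possible for all $T$.*

The equality cases of Theorem 2 use $U$ to coordinate the labels of different documents. This coordination is unavailable in the single-query model. For that model, define

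$$\Lambda=\mathbb E\int\Big(\frac{dP_{Y\mid D}}{dP_Y}\Big)^2dP_Y ,$$

with $\Lambda=\infty$ if the density does not exist. The quantity $\Lambda-1$ is Pearson's mean square contingency between $D$ and $Y$.

**Theorem 3.** *Consider models with $U$ constant.*

*(i) If $\Lambda<\infty$, then*

$$\tau^*\le20\,\Lambda^{1/4}(\tau^{\mathrm s})^{3/4}.$$

*There are models with $\Lambda=4$ and arbitrarily small $\tau^*>0$ for which $\tau^{\mathrm s}\le32(\tau^*)^{4/3}$.*

*(ii) There are an absolute constant $C$ and models with arbitrarily small $\tau^*>0$ for which*

$$\tau^{\mathrm s}\le(\tau^*)^{7/4}\exp\Big(C\sqrt{\log(1/\tau^*)}\Big).$$

For any fixed bound $\Lambda_0\ge4$ on $\Lambda$, the best exponent in an inequality $\tau^{\mathrm s}\ge c(\tau^*)^\gamma$ is therefore $4/3$. Over all single-query models, the infimum of the valid exponents lies in $[7/4,2]$.

Finally, guarantees of this kind can be learned, including for queries absent from the training set.

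**Corollary 2.** *In the setting of Section 3.2, suppose that documents are independent and identically distributed given the query $Q$. Suppose that $Q$ has a density bounded away from zero, and that the conditional density $\phi(d,y\mid q)$ is Lipschitz in $(q,d)$. Then $\hat s_{q_0}$ is computable in time polynomial in $n$. For every $q_0$, with correlations evaluated given $Q=q_0$,*

$$\mathbb E\,\tau(\hat s_{q_0})\ge\max\Big\{(\tau^*)^2,\ \frac{3\tau^*-1}2,\ \frac{\tau^*}{7\sqrt K}\Big\}-Cn^{-1/(p+b+2)},$$

*where $C$ does not depend on $n$ or $q_0$.*

## 5. Extremal examples

Two of the examples use the following way to produce a prescribed margin. A document is a pair $d=(x,\zeta)$ with $\zeta\in\{-1,1\}$. Fix a finite set of *codes*, numbered by distinct positive integers, and give each code $c$ a sign $\epsilon(c)$. Given $d$ and $U$, draw a code $c$ from a law $P_{d,U}$ and an independent fair sign $\xi$. Set

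$$Y=4\xi c+\zeta\epsilon(c).\tag{5.1}$$

**Lemma 4.** *For the labels (5.1),*

$$\mathbb E[\operatorname{sign}(Y-Y')\mid d,d',U]=\frac{\zeta-\zeta'}4\sum_c\epsilon(c)P_{d,U}(c)P_{d',U}(c).$$

**Example 1.** Fix integers $m,r\ge1$. Let $x\in\{-1,1\}^{m\times r}$, $\zeta\in\{-1,1\}$ and $U\in\{1,\dots,m\}$ be independent and uniform. The codes are the triples

$$(i,\alpha,\beta)\in\{1,\dots,r\}\times\{-1,1\}^2,$$

with sign $\alpha\beta$. Draw $i$ uniformly. If $\zeta=1$, set $\alpha=x_{U,i}$ and draw $\beta$ uniformly. If $\zeta=-1$, set $\beta=x_{U,i}$ and draw $\alpha$ uniformly. There are $16r$ grades, and Lemma 4 gives

$$A(d,d')=\frac{(\zeta-\zeta')\langle x,x'\rangle}{16mr^2}.\tag{5.2}$$

**Example 2.** Let $\nu\equiv3\pmod4$ be prime, and let $\chi$ be the quadratic character of $\mathbb F_\nu$. Choose a bijection $\rho:\mathbb F_\nu\to\{0,\dots,\nu-1\}$ that maximizes

$$t_\nu=\frac1{\nu(\nu-1)}\sum_{i\ne j}\chi(i-j)\operatorname{sign}(\rho(i)-\rho(j)).$$

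Thus $\rho$ is an optimal ordering of the Paley tournament. Let $D$ be uniform on $[0,1]$, with base-$\nu$ digits $D_1,D_2,\dots$. Independently, let $U$ be uniform among the maps $i\mapsto\alpha i+\beta$ of $\mathbb F_\nu$ for which $\alpha$ is a nonzero square. Set

$$Y=\sum_{l\ge1}\rho(U(D_l))\,\nu^{-l}.$$

**Example 3.** Let $U$ be constant. Let $x$ be a uniform $k\times k$ matrix over $\mathbb F_2$, and let $\zeta$ be an independent fair sign. For a subspace $V\subseteq\mathbb F_2^k$ of dimension $j$, put

$$b_V=2^{\binom{k-j}2+jk},\qquad R=\sum_V\sqrt{b_V}.$$

A code consists of a subspace $V$ and a linear map from $V$ to $\mathbb F_2^k$. Its sign is $(-1)^{k-\dim V}$. A document draws $V$ with probability $\sqrt{b_V}/R$ and uses the code $(V,x|_V)$. By Lemma 4,

$$A(d,d')=\frac{\zeta-\zeta'}{4R^2}H(x,x'),\qquad H(x,x')=\sum_V(-1)^{k-\dim V}b_V\,I\big(x|_V=x'|_V\big).\tag{5.3}$$

When $x-x'$ is invertible, only the zero subspace contributes, and $|H|$ is large. The other subspaces cancel this contribution in operator norm, which leaves little for a score to use. The underlying harmonic analysis is that of bilinear forms over a finite field [13]. The idea that sparse corrections can greatly change a spectrum is familiar from matrix non-rigidity [3].

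## 6. Summary

With $K$ grades and $m$ pooled queries, the worst-case price of scoring is of order $\sqrt{mK}$. Under a common document distribution, the error ratio is at most $3/2$ and the square law is sharp. For a single query with bounded contingency, the sharp exponent is $4/3$.

Two quantities are not determined here. The best error ratio lies between $4/3$ and $3/2$, and the unrestricted single-query exponent lies between $7/4$ and $2$. Corollary 2 compares the estimator with the best ranking function; it does not assert convergence to the best score.

## Appendix: technical proofs

**Proof of Lemma 1.** Since $\tau(f)=\mathbb E[A\operatorname{sign}f]$, the supremum is $\mathbb E|A|$. A score of the cell is also a score of $D$. The margin of the coarsened model is the conditional expectation of $A$ given the two cells, and it converges to $A$ in $L^1$ by martingale convergence. □

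Coarsening preserves Assumptions A and B, and it does not increase $\Lambda$, by Jensen's inequality. It therefore suffices to prove the general inequalities in Theorems 1–3 for finitely many documents.

**Proof of Lemma 2.** The quantity $(\varepsilon_i\varepsilon'_j-\varepsilon'_i\varepsilon_j)/2$ equals $1$ when $c_i-c_j\equiv1\pmod4$, equals $-1$ when $c_i-c_j\equiv-1$, and vanishes otherwise. In these three cases, the average of $\operatorname{sign}(s_i-s_j)$ over the four shifts is $1/2$, $-1/2$ and $0$. By antisymmetry of $a$, the average correlation is

$$\frac14\sum_{i,j}a_{ij}(\varepsilon_i\varepsilon'_j-\varepsilon'_i\varepsilon_j)=\frac12\sum_{i,j}a_{ij}\varepsilon_i\varepsilon'_j.\qquad\square$$

**Proof of Lemma 3.** Two independent copies of $\pi$ disagree on $e$ with probability $2w_e(1-w_e)$. This proves the identity.

Let $\ell_e$ be the probability that $\sigma$ reverses $e$. The arc on $\{j,k\}$ is reversed exactly when some recursive call contains $j$ and $k$ and chooses a pivot $i$ for which $\{i,j,k\}$ is a cyclic triangle of $T$. This happens at most once. For a cyclic triangle $t=\{i,j,k\}$, define

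$$z_t=\mu_i\mu_j\mu_k\,\mathbb E\sum_{S\supseteq t}\frac1{\mu(S)},$$

where $S$ runs over the sets on which the procedure is called. Given a call on $S$, the pivot is $i$ with probability $\mu_i/\mu(S)$. Hence $\mu_e\ell_e=\sum_{t\supset e}z_t$, and for every function $g$ on pairs,

$$\sum_e\mu_e\ell_eg_e=\sum_tz_t\sum_{e\subset t}g_e.\tag{A.1}$$

Every ordering reverses at least one and at most two arcs of a cyclic triangle. Thus $\sum_{e\subset t}w_e\ge1$ and $\sum_{e\subset t}\ell_e\le2$. Put $Z=\sum_tz_t$. Taking $g=1$, $g=w$ and $g=\ell$ in (A.1) gives

$$\sum_e\mu_e\ell_e=3Z,\qquad\sum_e\mu_e\ell_ew_e\ge Z,\qquad\sum_e\mu_e\ell_e^2\le2Z .$$

By Cauchy–Schwarz, $Z^2\le2ZW_2$, so $Z\le2W_2$. Finally,

$$\mathbb E\Delta_\mu(\sigma,\pi)=W_1+\sum_e\mu_e\ell_e(1-2w_e)\le W_1+Z\le W_1+2W_2.\qquad\square$$

**Proof of Lemma 4.** If $\xi c\ne\xi'c'$, then $\operatorname{sign}(Y-Y')=\operatorname{sign}(\xi c-\xi'c')$. Reversing both $\xi$ and $\xi'$ shows that this event contributes zero to the expectation. Otherwise $c=c'$ and $\xi=\xi'$, and the sign is $\epsilon(c)(\zeta-\zeta')/2$. For each $c$, this has probability $P_{d,U}(c)P_{d',U}(c)/2$. □

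The following bound is used for Examples 2 and 3.

**Lemma 5.** *Let $D,D'$ be independent and uniform on $M$ points. If an antisymmetric kernel $G$ has operator norm $\lambda$ on $L^2$ of the uniform probability measure, then every score satisfies*

$$\mathbb E\big[G(D,D')\operatorname{sign}(s(D)-s(D'))\big]\le\lambda\lceil\log_2M\rceil .$$

*Proof.* By averaging over tie-breaking, we may assume that $s$ is a bijection onto $\{0,\dots,M-1\}$. Group pairs by the most significant binary digit at which their scores differ. Each digit contributes $2\sum_{(I,J)}\langle1_J,G1_I\rangle$, where all the sets $I,J$ in the sum are disjoint. This is at most $2\lambda\sum\sqrt{P(I)P(J)}\le\lambda$. □

**Proof of Theorem 1.**

*Step 1: the inequality.* We use Grothendieck's theorem in its factorization form, with Krivine's bound on the constant; see [16]. It states that, for a real matrix $a$ and $B$ as in Lemma 2, there are probability vectors $g,g'$ such that

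$$\Big|\sum_{i,j}a_{ij}u_iv_j\Big|\le1.79\,B\Big(\sum_ig_iu_i^2\Big)^{1/2}\Big(\sum_jg'_jv_j^2\Big)^{1/2}\quad\text{for all }u,v.\tag{A.2}$$

Rows with $g_i=0$ and columns with $g'_j=0$ vanish and may be omitted. The matrix $\tilde a_{ij}=a_{ij}/\sqrt{g_ig'_j}$ then has operator norm at most $1.79B$. Moreover,

$$a_{ij}=\sum_uP(U=u)\sum_{y,y'}P(D=i,Y=y\mid u)\operatorname{sign}(y-y')P(D=j,Y=y'\mid u),$$

so $a$ and $\tilde a$ have rank at most $mK$. By Cauchy–Schwarz,

$$\tau^*=\sum_{i,j}|\tilde a_{ij}|\sqrt{g_ig'_j}\le\|\tilde a\|_F\le1.79\sqrt{mK}\,B.\tag{A.3}$$

Lemma 2 completes this step.

*Step 2: sharpness.* Consider Example 1. The variable $\langle x,x'\rangle$ has second moment $mr$ and fourth moment at most $3(mr)^2$. Hölder's inequality and (5.2) give

$$\frac{\sqrt{mr/3}}{16mr^2}\le\tau^*\le\frac{\sqrt{mr}}{16mr^2}.\tag{A.4}$$

For a unit vector $v$, we have $\mathbb Ee^{\lambda\langle v,x\rangle}\le e^{\lambda^2/2}$. If $E$ is any event of probability $\theta>0$, Jensen's inequality gives $\lambda\,\mathbb E[\langle v,x\rangle\mid E]\le\lambda^2/2+\log(1/\theta)$. Optimizing over $\lambda$ and $v$ yields the standard level-one inequality

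$$\|\mathbb E[x1_E]\|\le\theta\sqrt{2\log(1/\theta)}.\tag{A.5}$$

The same bound holds for $\zeta x$, which has the same law as $x$.

Fix a score $s$. Let $F$ be the distribution function of $s(D)$, let $\omega$ be an independent uniform variable on $[0,1]$, and set

$$S=(1-\omega)F(s(D)-)+\omega F(s(D)).$$

Then $S$ is uniform on $[0,1]$. With $S'$ constructed independently from $D'$, we have $\tau(s)=\mathbb E[A\operatorname{sign}(S-S')]$.

Let $(I,J)$ run over the left and right halves of the $2^{l-1}$ dyadic intervals of length $2^{1-l}$. By antisymmetry,

$$\tau(s)=2\sum_{l\ge1}\sum_{(I,J)}\mathbb E\big[A\,1_J(S)1_I(S')\big].$$

By (5.2), each expectation is $(16mr^2)^{-1}$ times

$$\big\langle\mathbb E[\zeta x1_J(S)],\mathbb E[x1_I(S)]\big\rangle-\big\langle\mathbb E[x1_J(S)],\mathbb E[\zeta x1_I(S)]\big\rangle.$$

By (A.5), this difference is at most $4l\,4^{-l}\log2$. Therefore

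$$\tau^{\mathrm s}\le\frac{4\log2}{16mr^2}\sum_{l\ge1}l2^{-l}\le\frac6{16mr^2}.\tag{A.6}$$

Choose $r=\lfloor K/16\rfloor\ge K/32$. Then (A.4) and (A.6) give $\tau^*\ge\sqrt{mK}\,\tau^{\mathrm s}/(6\sqrt{96})$, and $6\sqrt{96}<60$. □

**Proof of Theorem 2.**

*Step 1: the inequalities.* Let $\pi$ be the ordering produced by the sampling score. Under Assumption B, conditioning on $(D,D')$ does not change the law of $U$. Hence, for $i\ne j$,

$$P(\pi\text{ places }i\text{ above }j)=\frac{1+A(i,j)}2 .$$

Since $A(i,i)=0$, the sampling score has expected correlation $\mathbb EA^2\ge(\mathbb E|A|)^2$. This proves the square law.

Apply Lemma 3 with $T$ given by $\operatorname{sign}A$, and put $\delta=\frac12\sum_i\mu_i^2$. Then $\mathrm{MRE}^*=\delta+2W_1$, while a fixed ordering $\sigma$ has error $\delta+2\mathbb E\Delta_\mu(\sigma,\pi)$. Choosing between the pivot and sampling scores with a fair coin gives expected error at most

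$$\delta+(W_1+2W_2)+(2W_1-2W_2)=\delta+3W_1\le\tfrac32\,\mathrm{MRE}^* .$$

*Step 2: equality.* Consider Example 2. Let $L$ be the first position at which the digits of $D$ and $D'$ differ. The maps $U$ form a group that acts transitively on the ordered pairs $(i,j)$ with $\chi(i-j)=1$. Since $\chi(-1)=-1$, it follows that almost surely

$$A(D,D')=t_\nu\,\chi(D_L-D'_L).$$

The tournament has an odd number of arcs, and reversing an ordering changes the sign of its objective. Thus $t_\nu>0$, and $\tau^*=t_\nu$.

Fix a score $s$, and condition on $L$ and the common digits before it. For each $i\in\mathbb F_\nu$, independently draw a document $D^{(i)}$ with these initial digits and next digit $i$. The conditional correlation is

$$t_\nu\,\mathbb E\,\frac1{\nu(\nu-1)}\sum_{i\ne j}\chi(i-j)\operatorname{sign}\big(s(D^{(i)})-s(D^{(j)})\big)\le t_\nu^2 .$$

The inequality follows from the maximality of $\rho$, after averaging over tie-breaking. Together with Step 1, this gives $\tau^{\mathrm s}=t_\nu^2$.

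The matrix $(\chi(i-j))$ has norm $\sqrt\nu$, by the evaluation of quadratic Gauss sums. Lemma 5 therefore gives $t_\nu=O(\nu^{-1/2}\log\nu)\to0$. Finally, $t_3=1/3$, so $\nu=3$ gives $\mathrm{MRE}^*=1/3$ and $\mathrm{MRE}^{\mathrm s}=4/9$. □

**Proof of Corollary 1.** Apply Lemma 3 with equal weights. For every law of $\pi$, some ordering $\sigma$ satisfies $\mathbb E[\Delta(\sigma,\pi)-\frac32\Delta(T,\pi)]\le0$. The minimax theorem for finite games gives one law of $\sigma$ that works for every $\pi$.

For the lower bound, let $T$ be a cyclic triangle. Three orderings are at distance one from $T$, and the sum of the distances from any ordering to these three is at least four. □

**Proof of Theorem 3.**

*Step 1: part (i).* If $\tau^{\mathrm s}=0$, then $a=0$ by Lemma 2. Assume therefore that $\tau^{\mathrm s}>0$.

Let $\varphi_i\in L^2[0,1]$ be the density $dP_{Y\mid D=i}/dP_Y$ composed with the quantile function of $Y$. Let $\Omega$ be the integral operator with kernel $\operatorname{sign}(u-v)$. Then

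$$a_{ij}=\mu_i\mu_j\langle\varphi_i,\Omega\varphi_j\rangle,\qquad\sum_i\mu_i\|\varphi_i\|^2=\Lambda .$$

Atoms of $Y$ cause no difficulty. Each corresponds to an interval $I$ on which every $\varphi_i$ is constant, and the kernel integrates to zero over $I\times I$.

In (A.2), replace $g,g'$ by $\bar g=(g+\mu)/2$ and $\bar g'=(g'+\mu)/2$. The matrix $\bar a_{ij}=a_{ij}/\sqrt{\bar g_i\bar g'_j}$ has norm at most $3.58B\le8\tau^{\mathrm s}$. As in (A.3), $\tau^*\le\|\bar a\|_F$.

Write $\bar a=\Xi\,\Omega\,(\Xi')^*$, where $(\Xi v)_i=\mu_i\langle\varphi_i,v\rangle/\sqrt{\bar g_i}$ and $\Xi'$ is defined likewise with $\bar g'$. Both operators have squared Hilbert–Schmidt norm at most $2\Lambda$. Their $(k+1)$-th singular values are therefore at most $\sqrt{2\Lambda/k}$.

Divide $[0,1]$ into $k$ equal intervals. The diagonal blocks of $\Omega$ together have norm at most $1/k$, and the remainder has rank at most $k$. Thus the $(k+1)$-th singular value of $\Omega$ is at most $1/k$. By the product inequality for singular values, the $(3k+1)$-th singular value of $\bar a$ is at most $2\Lambda/k^2$. For every integer $k_0\ge1$,

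$$(\tau^*)^2\le3k_0(8\tau^{\mathrm s})^2+3\sum_{k\ge k_0}\frac{4\Lambda^2}{k^4}\le192k_0(\tau^{\mathrm s})^2+\frac{16\Lambda^2}{k_0^3}.$$

Take $k_0=\lceil\sqrt{\Lambda/\tau^{\mathrm s}}\rceil$. Since $\Lambda\ge1\ge\tau^{\mathrm s}$, we have $k_0\le2\sqrt{\Lambda/\tau^{\mathrm s}}$. The right side is then at most $400\Lambda^{1/2}(\tau^{\mathrm s})^{3/2}$, which proves the inequality.

For sharpness, take $m=1$ in Example 1. The label is marginally uniform on $16r$ values and conditionally uniform on $4r$ values, so $\Lambda=4$. By (A.4) and (A.6),

$$\tau^{\mathrm s}\le\tfrac38r^{-2}\le\tfrac38\big(16\sqrt3\,\tau^*\big)^{4/3}\le32(\tau^*)^{4/3},$$

and $\tau^*\to0$ as $r\to\infty$.

*Step 2: the spectrum in Example 3.* Regard $H$ as a kernel with respect to the uniform probability measure. If $\dim V=j$, the kernel $2^{jk}I(x|_V=x'|_V)$ averages over translations by matrices that vanish on $V$. These are the matrices whose rows lie in $V^\perp$.

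For a binary matrix $\Theta$, consider the character $x\mapsto(-1)^{\sum_{u,v}\Theta_{uv}x_{uv}}$. The averaging operator fixes this character if $V$ contains the row space of $\Theta$, and annihilates it otherwise. Put $\kappa=k-\operatorname{rank}\Theta$, and group the subspaces containing the row space by their codimension $i$. The corresponding eigenvalue of $H$ is

$$\sum_{i=0}^{\kappa}(-1)^i2^{\binom i2}{\kappa\brack i}_2=\prod_{l=0}^{\kappa-1}(1-2^l),$$

by the Gaussian binomial theorem. This equals one when $\kappa=0$ and zero otherwise. Hence $H$ has operator norm one.

The kernel $\zeta-\zeta'$ also has norm one, so $A$ has norm $1/(4R^2)$. There are $2^{k^2+1}$ documents, and Lemma 5 gives

$$\tau^{\mathrm s}\le\frac{k^2+1}{4R^2}.\tag{A.7}$$

*Step 3: part (ii).* The matrix $x-x'$ is invertible with probability $\prod_{l=1}^k(1-2^{-l})>1/4$. On this event, only $V=\{0\}$ contributes to (5.3), so $|H|=2^{k(k-1)/2}$. Therefore

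$$\tau^*\ge\frac{2^{k(k-1)/2}}{16R^2}.\tag{A.8}$$

There are at most $4\cdot2^{j(k-j)}$ subspaces of dimension $j$. Also,

$$j(k-j)+\frac{(k-j)^2}4+\frac{jk}2=\frac{7k^2}{12}-\frac34\Big(j-\frac{2k}3\Big)^2 .$$

It follows that $R\le4(k+1)2^{7k^2/12}$. Combining this with (A.7) and (A.8),

$$\frac{\tau^{\mathrm s}}{(\tau^*)^{7/4}}\le32(k^2+1)R^{3/2}\,2^{-7k(k-1)/8}\le256(k^2+1)(k+1)^{3/2}2^{7k/8}=e^{O(k)}.$$

The term $V=\mathbb F_2^k$ shows that $R^2\ge2^{k^2}$. Theorem 2 and (A.7) then give $\tau^*\le\sqrt{\tau^{\mathrm s}}\le(k+1)2^{-k^2/2}$. Thus $\tau^*\to0$ and $k=O\big(\sqrt{\log(1/\tau^*)}\big)$ as $k\to\infty$, which proves (ii). □

**Proof of Corollary 2.** Let $P_h$ be the law of the document cube and label given $Q=q_0$. It has at most $M=Kh^{-b}$ atoms. Let $n_0$ be the number of training queries in the cube containing $q_0$.

Given $n_0$, the selected observations are independent with a common law. By the Lipschitz condition, that law is within $Ch$ of $P_h$ in $\ell^1$. The variable $n_0$ is binomial with success probability at least $\eta h^p$, where $\eta$ bounds the density of $Q$ from below. Hence $\mathbb E(n_0+1)^{-1}\le(n\eta h^p)^{-1}$, and

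$$\mathbb E\|\hat P-P_h\|_1\le Ch+2\,\mathbb E\sqrt{\frac M{n_0+1}}\le Ch+2\sqrt{\frac K{n\eta h^{p+b}}}\le C'h .$$

The correlation of any ranking function on cubes changes by at most $2\|\hat P-P_h\|_1$ between these two laws. The same is therefore true of $\tau^*$.

Averaging $\phi(\cdot,y\mid q_0)$ over each document cube changes the density by at most $Ch$ in $L^1$. The averaged model has a margin that is constant on pairs of cubes. Thus $\tau^*(P_h)\ge\tau^*-2Ch$.

Let $\Psi(t)=\max\{t^2,(3t-1)/2,t/(7\sqrt K)\}$, which is increasing and $2$-Lipschitz on $[0,1]$. Given the training data, the expected correlation of $\hat s_{q_0}$ under $\hat P$ is at least $\Psi(\tau^*(\hat P))$. The first two terms follow from Step 1 of the proof of Theorem 2. The third follows from Lemma 2, the Alon–Naor guarantee and (A.3), since $0.28/1.79>1/7$. Combining these bounds gives $\mathbb E\tau(\hat s_{q_0})\ge\Psi(\tau^*)-C''h$.

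There are $O(n)$ document cubes, so all three constructions take time polynomial in $n$. □
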